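# Provable Watermarking of Poisoned Datasets by Omission

Claude

*Autonomous unpublished manuscript*

## Abstract

Owners who poison their data for protection need a watermark by which trusted users can recognize the release. Existing schemes add a second perturbation, which on some distributions can be erased while the poison stays intact. We show that a dataset can instead be marked by withholding a vanishing fraction of its samples.

Suppose that the $N$ samples are i.i.d. and that two of them are closer than $r$ with probability at most $N^{-2}$. The attacker is computationally unbounded and knows the distribution, but has no access to the key, the detector or the withheld samples. It outputs at most $N$ points, which must come within $r/c$ of half of the samples. For $c\ge2$, withholding $\tilde O(N^{1/(c(c-\sqrt2))}\log\frac1\omega)$ samples gives dataset-level detection with error $O(\omega)$ against every such attacker. The release is distributed exactly as a random subsample, so every poison acts on every learner as it would on a slightly smaller dataset.

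Conversely, in dimension $d\ge\log^4N$ and for $r\approx\sqrt{d/2}$, any scheme with a data-independent key that works for all such distributions must lose $\Omega(N^{1/c^2})$ samples, even if it also perturbs and inserts samples. The optimal exponent is therefore $(1+O(1/c))/c^2$. On uniform binary data with $d\ge N\log^4N$, the optimal exponent for schemes that withhold and perturb is exactly $1/c^2$, for every $c>\sqrt2$.

## 1 Introduction

Data poisoning has become a tool of data owners as well as of adversaries. Availability attacks discourage unlicensed training [2], and backdoors provide evidence that a dataset was used [3]. A poisoned dataset can also reach someone it was never meant to harm, so its owner needs a lasting way to identify it.

Zhu, Yu and Gao [1] proposed watermarking for this purpose. They add a keyed perturbation of size $\epsilon_w$ to $q$ coordinates of each sample, and give ranges of $q$ that suffice for detection and for preserving the poison. They leave open the necessary conditions and the design of more robust schemes. In their experiments, masking and diffusion purification reduce detection almost to chance. They set these attacks aside because the poison was damaged as well.

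However, removal need not damage the poison. Suppose the poisoned samples take values in a set whose points are more than $2\epsilon_w\sqrt q$ apart. An attacker who knows this set can project onto it and recover the poisoned dataset exactly. No choice of perturbation prevents this. We therefore ask whether any watermark survives all processing that keeps the samples recognizable, without changing what the poison does, and what such a watermark must cost.

In this paper, we answer these questions for attackers without the key. The key selects a few samples, the owner withholds them, and the detector looks for their absence. The cost is the number of withheld samples. It is governed by the ratio $c$ of the distance between samples to the distance by which the attacker may move them. For i.i.d. samples and a fixed error probability, we prove three results.

- **Sufficiency (Section 4.1).** For every separated distribution, in any dimension, and every $c\ge2$, withholding $\tilde O(N^{1/(c(c-\sqrt2))})$ samples suffices. Neither the embedder nor the detector knows the distribution.
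- **High dimension (Section 4.2).** For sub-Gaussian data on a known sphere, with effective dimension at least $N\log^4N$, withholding $\tilde O(N^{1/c^2})$ samples suffices for every $c>\sqrt2$. The key is one Gaussian vector.
- **Necessity (Section 4.3).** For $d\ge\log^4N$, a scheme with a data-independent key that handles all separated distributions must lose $\Omega(N^{1/c^2})$ samples. Perturbations and inserted decoys do not avoid this bound.

In Section 5, we show that both constructions preserve the effect of the poison up to the change in sample size. This needs no assumption on the learner.

## 2 Related Work

**Data Poisoning.** Protective poisons include unlearnable examples [2] and ownership backdoors [3]. The works [1, 6] combine poisons with additive watermarks. Other dataset watermarks edit the samples so that the mark appears in a trained model [7]. As in [1], our detector inspects the data itself.

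**Watermarking.** Regeneration provably removes watermarks that are sufficiently small perturbations [4]. Our watermark is not of that type. The general attack of [5] may move arbitrarily far from the original content, whereas our attacker must stay close to it.

Marking by selection is an established idea. It appears in steganography [8], in SemStamp [9], which combines rejection sampling with locality-sensitive hashing, and in MUSE [10], the closest earlier construction. MUSE keeps one of at least two candidates for each table row, so it discards at least half of them, and its robustness is evaluated empirically. Held-out samples also serve as evidence in dataset inference [12] and privacy auditing [13], where the verifier holds the data. What is new here is a sublinear number of omissions, robustness to arbitrary joint attacks with a detector that holds only the key, and the lower bound.

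**Techniques.** Poisson points under the graph of a density are familiar from channel simulation [16]. Our use of private randomness adapts the masking of repeated contexts [10, 11]. The Gaussian comparison in Lemma B.2 is Kahane's interpolation [17], and is related to Kneser–Poulsen inequalities [18]. The lower bound combines the Gelfand–Pinsker converse [20] with hypercontractivity. The exponent $1/c^2$ also governs Euclidean locality-sensitive hashing [14, 15], although we use neither of those bounds.

## 3 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\bar\Phi$ is the upper tail of $\mathcal N(0,1)$. We write $L=\log(1/\omega)$ and assume $L\ge2$ and $N\ge2$. Appendix A lists the main symbols.

### 3.1 Data Poisoning

The watermarker receives $S=(x_1,\dots,x_N)$, drawn i.i.d. from a distribution $\mathcal D_{\mathcal X}$ on $[0,1]^d$. Each sample may carry side information, such as a label or its unpoisoned original, provided that the pairs are i.i.d. We consider both settings of [1].

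**Post-poisoning watermarking.** A third party marks samples that are already poisoned. Here $\mathcal D_{\mathcal X}$ is the poisoned distribution.

**Poisoning-concurrent watermarking.** The owner first selects among clean samples, and then runs any poisoning algorithm on the retained ones. Here $\mathcal D_{\mathcal X}$ is the clean distribution. The poison may depend on the whole retained set, but does not use the key or the withheld samples.

**Definition 3.1.** $\mathcal D_{\mathcal X}$ is *$r$-separated* if independent samples $x,x'$ satisfy $\mathbb P(\|x-x'\|<r)\le N^{-2}$.

### 3.2 Watermarking

A *scheme* has three randomized parts.

1. A key $K$ is drawn independently of the data.
2. An embedder maps $(K,S)$ to a *release* of at most $N^2$ points.
3. A detector receives $K$ and a list $Y$ of at most $N$ points, and accepts or rejects.

The scheme has *false-positive rate $\omega$* if every fixed $Y$ is accepted with probability at most $\omega$.

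A sample is *lost* if no released point lies at distance less than $r/2$ from it. Smaller perturbations and insertions are thus free of charge. Our own embedders release a sublist of $S$, so they lose only samples that they withhold.

### 3.3 Threat Model

An *attack* is any randomized map from the release to a list $Y$ of at most $N$ points. It may depend on the scheme and on the clean and poisoned distributions, and it sees the side information of released samples. It may move, reorder, delete and insert points jointly. It has no access to the key, the detector or the withheld samples. Each key is used for one release.

**Definition 3.2.** $Y$ is *$\Delta$-faithful* if at least $N/2$ of the samples $x_i$ lie within distance $\Delta$ of some point of $Y$. A scheme is *$(\Delta,\delta)$-robust* on $\mathcal D_{\mathcal X}$ if every attack satisfies
$$\mathbb P(Y\text{ is }\Delta\text{-faithful and is rejected})\le\delta .$$

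**Remark 3.3.** Detection must concern the whole dataset in this model. The projection attack of Section 1 returns original samples, which are independent of the key. A sample-level detector with false-positive rate $\omega$ flags at most $\omega N$ of them in expectation.

## 4 Soundness of Watermarking

### 4.1 Separated Data

We give each point a *footprint* of unit measure, so that close points have overlapping footprints and distant points have almost disjoint ones. Let $\nu$ be the product of $\mathcal N(0,I_d)$ and Lebesgue measure on $\mathbb R^d\times(0,\infty)$. Define
$$w_x(\zeta)=e^{\lambda\zeta^Tx-\lambda^2\|x\|^2/2},\qquad R_x=\{(\zeta,u):u\le w_x(\zeta)\},\qquad \Omega_H=\{(\zeta,u):u\le H\}.$$
Then $\nu(R_x)=1$. To sample from $\nu$ restricted to $R_x$, draw $\zeta\sim\mathcal N(\lambda x,I_d)$ and then $u$ uniformly from $(0,w_x(\zeta)]$.

With a large absolute constant $C_0$, set
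$$\ell_0=\frac{\log 2N}{2c(c-\sqrt2)},\qquad \ell=\ell_0+C_0+\tfrac32\log(1+\ell_0),\qquad b=e^{-\ell},$$
$$m=\frac L{b^2},\qquad p=\frac mN,\qquad \lambda=\frac2r\Big(\sqrt{\log 2N+\ell}+\sqrt\ell\Big),\qquad H=\frac{e^{\lambda^2d}}b .$$

**Algorithm 1.**

- *Key.* Draw a Poisson process $\Pi$ of intensity $p\nu$ on $\Omega_H$.
- *Embedding.* Let $C_i=(R_{x_i}\cap\Omega_H)\setminus\bigcup_{j<i}R_{x_j}$. Let $P_i$ consist of $\Pi\cap C_i$ together with a fresh private Poisson process of intensity $p\nu$ on $R_{x_i}\setminus C_i$. Withhold $x_i$ if $P_i$ is nonempty.
- *Detection.* Let $U_Y=\Omega_H\cap\bigcup_{y\in Y}R_y$, and draw an independent copy $\Pi'$ of the key. Accept if the point counts satisfy $\Pi'(U_Y)-\Pi(U_Y)\ge3bm$.

**Theorem 4.1 (Separated data).** There is an absolute constant $C$ such that the following holds. Let $c\ge2$, and suppose that
$$m_*=C\,L\Big(1+\frac{\log N}{c^2}\Big)^3N^{\frac1{c(c-\sqrt2)}}\le\frac N4 .$$
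Then Algorithm 1 has three properties.

1. For every fixed dataset, the samples are withheld independently, each with probability $1-e^{-p}\le m_*/N$.
2. The false-positive rate is at most $\omega$.
3. The scheme is $(r/c,3\omega)$-robust on every $r$-separated distribution.

The proof is in Appendix B.1.

**Remark 4.2.** The exponent is below $0.86$ already at $c=2$. For $c\ge\sqrt{\log N}$, only $O(L)$ samples are withheld in expectation. The key has $pH=N^{O(d/r^2)}$ points in expectation, so the scheme takes expected polynomial time when $r=\Omega(\sqrt d)$.

### 4.2 High-Dimensional Data

Call a distribution *diffuse* if, after a known translation and scaling, $\|x\|=1$ and
$$\mathbb E\,e^{v^Tx}\le\exp\Big(\frac{\|v\|^2}{2N\log^4N}\Big)\quad\text{for all }v\in\mathbb R^d .$$
We use these coordinates throughout this subsection, so two samples are typically about $\sqrt2$ apart. An example is the uniform distribution on $\{0,1\}^d$ with $d\ge N\log^4N$.

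For such data, it is essentially enough to withhold the samples with the largest $|\zeta^Tx|$. With a large absolute constant $C_1$, set
$$\rho=\sqrt{1-\frac2{c^2}},\quad t^2=(1+\rho^2)\log\frac N{L\log^5N},\quad \theta=\frac{\rho t}{1+\rho^2},\quad \Lambda=16\log^2N,\quad V=\theta^2\Lambda Ne^{\theta^2}.$$

**Algorithm 2.**

- *Key.* Draw $\zeta\sim\mathcal N(0,I_d)$.
- *Embedding.* Let $v_i$ be the component of $x_i$ orthogonal to $x_1,\dots,x_{i-1}$. With private independent standard Gaussians $g_i$, put $\xi_i=\zeta^Tv_i+\sqrt{1-\|v_i\|^2}\,g_i$. Withhold $x_i$ if $|\xi_i|>t$.
- *Detection.* Put $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. Let $P$ project onto the eigenspaces of $\sum_y\hat y\hat y^T$ with eigenvalue above $\Lambda$, and put $\bar y=(I-P)\hat y$. Accept if
$$F=\sum_{y\in Y}e^{\theta\zeta^T\bar y-\theta^2\|\bar y\|^2/2}\le|Y|-C_1\sqrt{VL}.$$

**Theorem 4.3 (Diffuse data).** Fix $c>\sqrt2$. For sufficiently large $N$ and $L\le\sqrt N$, Algorithm 2 has three properties.

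1. For every fixed dataset of unit vectors, the samples are withheld independently, each with probability $2\bar\Phi(t)$. The expected number withheld is at most $N^{1/c^2}L^{1-1/c^2}\log^5N$.
2. The false-positive rate is at most $\omega$.
3. The scheme is $(\sqrt2/c,\,o(1))$-robust on every diffuse distribution. The $o(1)$ term depends only on $c$ and $N$.

The proof is in Appendix B.2.

### 4.3 Necessary Conditions

The next theorem applies to arbitrary embedders, detectors and key lengths. It does not require the watermark to be covert.

**Theorem 4.4 (Lower bound).** Fix $c>\sqrt2$. There is $a_c>0$ such that the following holds for all sufficiently large $N$. Let $d\ge\log^4N$, $L\le N$ and $r^2=(1-1/\log N)\,d/2$. Consider a scheme with false-positive rate $\omega$.

1. If it is $(r/c,1/4)$-robust on every $r$-separated distribution, then on one of them the expected number of lost samples is at least
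$$a_c\,N^{1/c^2}L^{1-1/c^2}.$$
2. Suppose that it releases a subset of the samples, each perturbed by less than $1/2$ in $\ell_\infty$ norm. If it is $(r/c,1/4)$-robust on the uniform distribution on $\{0,1\}^d$, then the same bound holds for the expected number withheld on that distribution.

The proof is in Appendix B.3. Combining the three theorems gives the following.

**Corollary 4.5 (Optimal exponent).** Fix $c$, require robustness error at most $1/4$, and let $N\to\infty$.

1. In the setting of Theorem 4.4(1), with $c\ge2$ and fixed $\omega\le1/12$, the least worst-case expected loss is between $\Omega(N^{1/c^2})$ and $\tilde O(N^{1/(c(c-\sqrt2))})$.
2. In the setting of Theorem 4.4(2), with $c>\sqrt2$, $d\ge N\log^4N$ and $L\le\sqrt N$, the least expected number withheld is $\tilde\Theta(N^{1/c^2}L^{1-1/c^2})$.

**Remark 4.6.** Theorem 4.4(2) covers additive watermarks of every length $q\le d$ and every budget $\epsilon_w<1/2$. On the data of Corollary 4.5(2), adding such a watermark saves at most a polylogarithmic factor in the number of omissions.

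## 5 Soundness of Poisoning under Watermarking

In both algorithms, the withheld set has the same law for every dataset. Averaged over the secret key, the release is therefore an ordinary random subsample. Without the key, no test can distinguish the two.

**Corollary 5.1 (Poisoning utility).** Use either algorithm under the hypotheses of its theorem, and let $\bar m$ bound the expected number withheld. Fix any poisoning method, learner and criterion of poisoning success. Suppose that, without a watermark, the poison succeeds with probability at least $1-\delta$ at every sample size in $[N-2\bar m,N]$. Then, in both settings of Section 3.1, the watermarked poison succeeds with probability at least $1-\delta-e^{-\bar m/3}$.

*Proof.* Given their number, the retained samples are i.i.d. from the original distribution. By the Chernoff bound, more than $2\bar m$ are withheld with probability at most $e^{-\bar m/3}$. ∎

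**Corollary 5.2 (Poisoning-concurrent watermarking).** Suppose that the scheme is $(\Delta,\delta)$-robust on the clean distribution, and that the poison has $\ell_\infty$ budget $\epsilon_p$. Then, with probability at least $1-\delta$, the output of an attack is accepted whenever it comes within $\Delta-\epsilon_p\sqrt d$ of at least $N/2$ released poisoned samples.

*Proof.* Poisoning followed by an attack is itself an attack. Its output is $\Delta$-faithful by the triangle inequality. ∎

**Comparison with additive watermarks.** The schemes of [1] keep every sample and test samples individually. Omission gives up both features. In return, it uses no perturbation budget and survives every faithful attack of Section 3.3.

## 6 Conclusion

A separated i.i.d. dataset can be watermarked against all faithful keyless attacks by withholding a vanishing fraction of its samples. The poison is affected only through the sample size. In the worst case, the required number of omissions is $N^{(1+O(1/c))/c^2}$, up to logarithmic factors.

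**Limitations and future work.** For general separated data, the exponent remains open between $1/c^2$ and $1/(c(c-\sqrt2))$. We give no guarantee against an attacker who holds the key or queries the detector. The mark identifies data derived from a release, and does not certify that the poison is still active. The lower bound does not cover keys that store information about the dataset. Finally, we report no experiments, and the constants and key size of Algorithm 1 are too large for direct use.

## Appendix A Symbol Table

| Notation | Description |
|---|---|
| $N$, $d$ | Number of samples and their dimension |
| $r$, $r/c$ | Separation of the data and radius of the attack |
| $\omega$, $L$ | False-positive rate and $\log(1/\omega)$ |
| $S$, $Y$ | Input of the embedder and output of the attack |
| $R_x$, $\nu$ | Footprint of $x$ and the measure on footprints |
| $\Pi$, $\zeta$ | Keys of Algorithms 1 and 2 |

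## Appendix B Proofs

We use the standard bounds $\frac{e^{-s^2/2}}{2(1+s)}\le2\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$. Auxiliary symbols are local to each subsection.

### B.1 Proof of Theorem 4.1

We have $m=e^{2C_0}L(1+\ell_0)^3(2N)^{1/(c(c-\sqrt2))}$, which is at most $m_*$ for a suitable $C$. Hence $p\le1$ and $b^2N\ge L$.

**Lemma B.1 (Close points).** If $x\in[0,1]^d$ and $\|x-y\|\le r/c$, then $\nu(R_x\cap R_y\cap\Omega_H)\ge62b$.

*Proof.* The measure $\nu(R_x\cap R_y)=\mathbb E\min(w_x,w_y)$ is the overlap of $\mathcal N(\lambda x,I)$ and $\mathcal N(\lambda y,I)$. It equals $2\bar\Phi(\lambda\|x-y\|/2)$, so it is at least $2\bar\Phi(s)$, where
$$s=\frac{\lambda r}{2c}=\frac{\sqrt{\log2N+\ell}+\sqrt\ell}{c}.$$

As a function of $\ell$, the quantity $s^2/2$ is concave. Since $\log2N+\ell_0=(\sqrt2c-1)^2\ell_0$, its value at $\ell_0$ is $\ell_0$, and its derivative there is $1/(\sqrt2c-1)<5/9$. With $z=\ell-\ell_0$, we obtain $s^2/2\le\ell_0+5z/9$.

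In particular, $1+s\le3\sqrt{(1+\ell_0)(1+z)}$. Also $e^{z/3}\ge\sqrt{1+\ell_0}$. Therefore
$$\frac{2\bar\Phi(s)}b\ge\frac{e^{4z/9}}{2(1+s)}\ge\frac{e^{z/9}}{6\sqrt{1+z}}\ge63,$$
because $z\ge C_0$. Finally,
$$\nu(R_x\setminus\Omega_H)=\mathbb E(w_x-H)_+\le\frac{\mathbb Ew_x^2}H=\frac{e^{\lambda^2\|x\|^2}}H\le b.\qquad∎$$

**Lemma B.2 (Distant points).** If $n\le2N/b$ points $x_i$ are pairwise at distance at least $r$, then $\nu(\bigcup_iR_{x_i})\ge(1-b)n$.

*Proof.* The measure of the union is $\mathbb E\max_iw_{x_i}$. We first show that it is smallest for a regular simplex of side $r$.

Let $G_i=\lambda\zeta^Tx_i$ and $G_i'=hZ_i$, where $h=\lambda r/\sqrt2$ and the $Z_i$ are independent standard Gaussians, independent of $\zeta$. Put $\Gamma=\operatorname{Cov}G-\operatorname{Cov}G'$. The distance assumption says that $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\ge0$.

For $\tau\in[0,1]$, let $G^\tau=\sqrt\tau G+\sqrt{1-\tau}G'$ and $W_i=\exp(G_i^\tau-\frac12\operatorname{Var}G_i^\tau)$. Let $f$ be the $\ell_k$ norm, with $k\ge2$. Gaussian integration by parts gives
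$$\frac d{d\tau}\mathbb Ef(W)=\frac12\sum_{i,j}\Gamma_{ij}A_{ij},\qquad A_{ij}=\mathbb E[W_iW_j\,\partial_{ij}f(W)].$$
The symmetric matrix $A$ has zero row sums, because $f$ is homogeneous of degree one. Its off-diagonal entries are nonpositive. The derivative therefore equals
$$-\frac14\sum_{i\ne j}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})A_{ij}\ge0 .$$
Letting $k\to\infty$ and then shifting the Gaussian mean gives
$$\mathbb E\max_iw_{x_i}\ge\mathbb E\max_ie^{hZ_i-h^2/2}=n\,\mathbb P\Big(Z_1+h>\max_{j\ge2}Z_j\Big).$$

It remains to apply the classical estimate for orthogonal signals [19]. Write $h=h_1+h_2$, with $h_1=\sqrt{2\log(2N/b)}$ and $h_2=\sqrt{2\ell}\le h_1$. For every real $v$,
$$\min\{1,n\bar\Phi(v)\}\le e^{-h_2(v-h_1)}.$$
This is trivial for $v\le h_1$. For $v>h_1$, it follows from $n\bar\Phi(v)\le e^{-(v^2-h_1^2)/2}$. Substituting $v=Z_1+h$ bounds the complementary probability by $\mathbb Ee^{-h_2(Z_1+h_2)}=e^{-h_2^2/2}=b$. ∎

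For any $n$ points and any measurable set $U$, we have
$$\sum_{i}\nu(R_{x_i}\cap U)\le\nu\Big(U\cap\bigcup_iR_{x_i}\Big)+n-\nu\Big(\bigcup_iR_{x_i}\Big).\tag{1}$$
Indeed, a point covered by $k\ge1$ footprints contributes $k\mathbf 1_U$ to the left side and $\mathbf 1_U+k-1$ to the right side.

**Lemma B.3 (Unseen samples).** Let $\mathcal D_{\mathcal X}$ be $r$-separated.

1. For $n\le2N/b$ independent samples, $\mathbb E\,\nu(\bigcup_iR_{x_i})\ge(1-3b)n$.
2. For every fixed $U$ with $\nu(U)\le N$, a fresh sample $x$ satisfies $\mathbb E\,\nu(R_x\cap U)\le4b$.

*Proof.* A given sample has another one at distance less than $r$ with probability at most $n/N^2\le2/(bN)\le2b$. Applying Lemma B.2 to the remaining samples proves the first claim. For the second, take expectations in (1) with $n=\lceil N/b\rceil$ and divide by $n$. This gives the bound $N/n+3b\le4b$. ∎

**Lemma B.4.** If $Z,Z'$ are independent Poisson variables with means at most $m$, then $\mathbb P\big(Z-Z'\ge\mathbb E(Z-Z')+3bm\big)\le\omega$.

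*Proof.* The log moment generating function of the centered difference at $b$ is at most $2m(\cosh b-1)\le2mb^2=2L$. Markov's inequality gives the bound $e^{2L-3L}$. ∎

**Proof of Theorem 4.1.**

(1) Fix $S$ and put $U_X=\bigcup_iR_{x_i}$. The sets $C_i$ partition $U_X\cap\Omega_H$. Hence the $P_i$ are independent Poisson processes of intensity $p\nu$ on the sets $R_{x_i}$, and they are independent of $\Pi\setminus U_X$. Their sizes $n_i$ are i.i.d. Poisson with mean $p$, whatever $S$ is.

(2) For fixed $Y$, the two counts are independent Poisson variables with the same mean $p\nu(U_Y)\le m$. Lemma B.4 applies.

(3) Write $\Pi(U_Y)\le A+B$, where
$$A=\Pi(U_Y\setminus U_X),\qquad B=\sum_iP_i(U_Y).$$
We identify three events, each of which fails with probability at most $\omega$.

*The footprints of the samples overlap little.* Replacing one sample changes $\nu(U_X)$ by at most $1$. By Lemma B.3(1) and McDiarmid's inequality, $N-\nu(U_X)\le4bN$ except with probability $e^{-2b^2N}\le\omega$. On this event, Lemma B.1 and inequality (1) show that every faithful $Y$ satisfies
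$$\nu(U_X\cap U_Y)\ge62b\cdot\frac N2-4bN=27bN .$$

*The key outside $U_X$ is independent of the attack.* Given $S$ and $Y$, the variables $\Pi'(U_Y)$ and $A$ are independent and Poisson. Their means are at most $m$ and differ by $p\nu(U_X\cap U_Y)$. By Lemma B.4, except with probability $\omega$,
$$\Pi'(U_Y)-A>p\nu(U_X\cap U_Y)-3bm .$$

*The attack rarely covers the key points of withheld samples.* By part (1), the pairs $(x_i,P_i)$ are i.i.d., and $n_i$ is independent of $x_i$. Condition on all the $n_i$, the released samples and the coins of the attack. This fixes $Y$. The withheld samples remain independent with law $\mathcal D_{\mathcal X}$, and the points of $P_i$ are drawn from $\nu$ restricted to $R_{x_i}$.

The variables $P_i(U_Y)\in[0,n_i]$ are thus conditionally independent. By Lemma B.3(2), their means are at most $4bn_i$. Convexity bounds the conditional mean of $e^{P_i(U_Y)}$ by $1+4b(e^{n_i}-1)$. Since $\mathbb Ee^{n_i}-1=e^{p(e-1)}-1\le5p$, we get
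$$\mathbb Ee^B\le(1+20bp)^N\le e^{20bm}.$$
Therefore $B<21bm$ except with probability $e^{-bm}\le\omega$.

If all three events hold and $Y$ is faithful, then
$$\Pi'(U_Y)-\Pi(U_Y)\ge(27-3-21)bm=3bm,$$
and the detector accepts. ∎

### B.2 Proof of Theorem 4.3

We use two published inequalities.

- **Poincaré inequality [24].** If $Z$ is a standard Gaussian vector, possibly conditioned on a convex set, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for smooth $f$.
- **Lower deviations [23].** If $Z$ is a standard Gaussian vector and $f$ is convex with finite positive variance, then $\mathbb P(f\le\mathbb Ef-u\sqrt{\operatorname{Var}f})\le e^{-c_0u^2}$ for all $u>1$. Here $c_0>0$ is absolute.

Implied constants below depend only on $c$. Note that $t^2=\Theta(\log N)$ and $\theta\le\sqrt{\log N}$. Let $\phi_y$ denote the summands of $F$. The detector ensures that $\sum_y\bar y\bar y^T\preceq\Lambda I$, so
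$$\|\nabla F\|^2=\theta^2\Big\|\sum_y\phi_y\bar y\Big\|^2\le\theta^2\Lambda\sum_y\phi_y^2 .\tag{2}$$

(1) Extend $v_i$ to $e_i\in\mathbb R^{d+N}$ by placing $\sqrt{1-\|v_i\|^2}$ in coordinate $d+i$. Extend all other vectors by zeros. The $e_i$ are orthonormal, and $\xi_i=e_i^T\tilde\zeta$ for $\tilde\zeta=(\zeta,g)$. Hence the $\xi_i$ are i.i.d. standard Gaussians, whatever $S$ is.

Since $(1+\rho^2)/2=1-1/c^2$, the expected number withheld is
$$m=2N\bar\Phi(t)\le Ne^{-t^2/2}\le N^{1/c^2}L^{1-1/c^2}\log^5N .$$

(2) For fixed $Y$, the function $F$ is convex in $\zeta$ and has mean $|Y|$. Also $\mathbb E\phi_y^2\le e^{\theta^2}$, so inequality (2) and the Poincaré inequality give $\operatorname{Var}F\le V$. The lower deviation inequality proves the claim for large $C_1$. If $F$ is constant, the detector never accepts.

(3) Let $W$ be the set of withheld indices. Put $\eta=1/\log N$ and $\rho'=\rho-2\eta$. With probability $1-o(1)$, we have $|W|\le m\log N\le N/8$ and $\max_i\xi_i^2\le4\log N$.

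*Many outputs are correlated with released samples.* Diffuseness implies $\mathbb Exx^T\preceq I/(N\log^4N)$, and hence $\mathbb E\|x_i-v_i\|^2\le\eta^4$. With probability $1-o(1)$, at most $N/16$ indices therefore have $\|x_i-v_i\|>\eta$. Moreover,
$$\sum_i\|Pv_i\|^2\le\operatorname{rank}P\le N/\Lambda,$$
so at most $N/16$ indices have $\|Pv_i\|>\eta$.

If $\|y-x_i\|\le\sqrt2/c$, then $x_i^T\hat y\ge\rho$. For faithful $Y$, at least $N/4$ released indices $i$ thus satisfy $e_i^T\bar y\ge\rho'$ for some $y$. Call such a point $y$ *good*. By Bessel's inequality, each $y$ serves at most $1/\rho'^2$ indices. There are therefore at least $\rho'^2N/4$ good points.

*Withheld samples contribute little.* Put $w=\sum_{j\in W}\xi_je_j$. Condition on $\xi$, the released samples and the coins of the attack. For a fixed $a\in\mathbb R^d$,
$$w^Ta=\sum_{j\in W}\xi_j\,x_j^TQ_ja,$$
where the orthogonal projection $Q_j$ depends only on $x_1,\dots,x_{j-1}$. The withheld samples are still i.i.d., so this is a sub-Gaussian martingale sum. Its variance proxy is at most
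$$\frac{\|a\|^2\sum_{j\in W}\xi_j^2}{N\log^4N}\le\frac{4m\|a\|^2}{N\log^2N}.$$

By a union bound, with probability $1-o(1)$ we have $\theta|w^Ta|\le4\|a\|\sqrt{m/N}$ for every $a=\bar y$ and for $a=\sum_y\bar y$. The last vector has norm at most $\sqrt{\Lambda N}$. Put $z_y=e^{\theta w^T\bar y}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\tfrac12\le z_y\le2,\qquad\sum_yz_y\le|Y|+4\sqrt{\Lambda m}+16m .\tag{3}$$

*The statistic falls below its threshold.* Now condition on $S,W,Y$ and $w$, and assume that $Y$ is faithful and the preceding events hold. The vector $\zeta_0=\tilde\zeta-w$ is standard Gaussian on the orthogonal complement of $\{e_j:j\in W\}$, conditioned on $|e_i^T\zeta_0|\le t$ for all $i\notin W$. Consequently,
$$\mathbb Ee^{a^T\zeta_0}\le e^{\|a\|^2/2}\prod_{i\notin W}\big(1-\alpha(e_i^Ta)\big),\qquad\alpha(u)=1-\frac{\mathbb P(|Z+u|\le t)}{\mathbb P(|Z|\le t)},$$
where $Z\sim\mathcal N(0,1)$. The function $\alpha$ is nonnegative and increases with $|u|$. Since $t-\theta\rho'=t/(1+\rho^2)+2\eta\theta$,
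$$\alpha_0:=\alpha(\theta\rho')\ge\bar\Phi(t-\theta\rho')-2\bar\Phi(t)=\Omega\Big(t^{-1}e^{-t^2/(2(1+\rho^2)^2)}\Big).$$

Every $y$ satisfies $\mathbb E\phi_y\le z_y$ and $\mathbb E\phi_y^2\le4e^{\theta^2}$. Every good $y$ satisfies $\mathbb E\phi_y\le z_y(1-\alpha_0)$. Inequalities (2) and (3), with the Poincaré inequality, now give
$$\mathbb EF\le|Y|+4\sqrt{\Lambda m}+16m-\frac{\rho'^2N\alpha_0}8,\qquad\operatorname{Var}F\le4V .$$

Finally, $m=o(N\alpha_0)$ and $\Lambda m\le V$. The identity $\theta^2+t^2/(1+\rho^2)^2=t^2/(1+\rho^2)$ gives
$$\frac{VL}{(N\alpha_0)^2}=O\Big(\frac{L\log^4N}N\,e^{t^2/(1+\rho^2)}\Big)=O\Big(\frac1{\log N}\Big).$$
By Chebyshev's inequality, the detector accepts with conditional probability $1-o(1)$. ∎

### B.3 Proof of Theorem 4.4

Rescale the cube to $[-1,1]^d$. Densities and norms of functions refer to the uniform measure $\sigma$ on $\{\pm1\}^d$. Let $T_\rho$ be the noise operator that flips each coordinate independently with probability $(1-\rho)/2$. For $g\ge0$, write $\operatorname{Ent}g=\mathbb Eg\log g-\mathbb Eg\log\mathbb Eg$. We use hypercontractivity [21] and entropy contraction [22]:
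$$\|T_\rho g\|_2\le\|g\|_{1+\rho^2},\qquad\operatorname{Ent}(T_\rho g)\le\rho^2\operatorname{Ent}g .$$

Let $\psi(u)=u\log u-u+1$. Then $0\le\psi(u)\le(u-1)^2$ and $\mathbb E\psi(g)=\operatorname{Ent}g+\psi(\mathbb Eg)$. If $g$ is a probability density, $\mathbb E\psi(g)$ is its KL divergence from $\sigma$. In the next two lemmas, $0<\rho^2\le1-1/c^2$, and $C_c$ depends only on $c$.

**Lemma B.5 (One sample).** Let $f$ be a probability density, and let $0\le h\le f$ with $\mathbb Eh\le\beta\le1$. Then
$$\mathbb E\psi\big(T_\rho(f-h+\mathbb Eh)\big)\le\mathbb E\psi(f)+C_c\,\beta^{2/(1+\rho^2)}.$$

*Proof.* We first show that for every $\gamma>1$ there is $C_\gamma$ with
$$\psi(u')\le\gamma\psi(u)+C_\gamma(u'-u)^2\qquad\text{for all }u,u'\ge0 .\tag{4}$$
The function $\sqrt\psi$ is continuous on $[0,\infty)$ and Lipschitz on $[1/4,\infty)$. For each $\varepsilon>0$, it therefore satisfies
$$\sqrt{\psi(u')}\le\sqrt{\psi(u)}+\varepsilon+C_\varepsilon|u'-u|.$$
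If $u\le1/2$, then $\varepsilon\le3\varepsilon\sqrt{\psi(u)}$. If $u>1/2$ and $u'<1/4$, then $\varepsilon\le4\varepsilon|u'-u|$. In the remaining case, the Lipschitz bound holds without the term $\varepsilon$. Squaring and applying Young's inequality proves (4).

Now split $h=h_1+h_2$, where $h_2=\min\{h,(f-1)_+\}$, and put $g=f-h_2$. Then $0\le h_1\le1$. Also $\min(f,1)\le g\le f$, which implies $\psi(g)\le\psi(f)$ pointwise. Since $\mathbb Eg\in[1-\beta,1]$,
$$\mathbb E\psi(T_\rho g)\le\rho^2\operatorname{Ent}g+\psi(\mathbb Eg)\le\rho^2\,\mathbb E\psi(f)+\beta^2 .$$

The density in the statement equals $T_\rho g+v$, where $v=\mathbb Eh-T_\rho h_1$. By hypercontractivity,
$$\|v\|_2\le\beta+\|h_1\|_{1+\rho^2}\le2\beta^{1/(1+\rho^2)}.$$
Apply (4) with $u=T_\rho g$, $u'=T_\rho g+v$ and $\gamma=(1-1/c^2)^{-1}$, and take expectations. ∎

**Lemma B.6 (The whole dataset).** Let $X_1,\dots,X_N$ be i.i.d. uniform on $\{\pm1\}^d$ and independent of $K$. Let $D$ be a random set of at most $\beta N/4$ indices, with $\beta\le1$, which may depend arbitrarily on $K$ and the samples.

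Replace the samples in $D$ by fresh uniform points, and shuffle uniformly. Apply independent $T_\rho$ noise to the first $n=\lfloor3N/4\rfloor$ points, obtaining $Y_1,\dots,Y_n$. Then
$$\mathrm{KL}\big(\mathrm{Law}(K,Y_1,\dots,Y_n)\,\big\|\,\mathrm{Law}(K)\otimes\sigma^n\big)\le C_cN\beta^{2/(1+\rho^2)}.$$

*Proof.* Index the samples in their shuffled order, and let $B_i$ indicate that $X_i$ is replaced. The $X_i$ are still i.i.d. uniform and independent of $K$. Given $K$, the pairs $(X_i,B_i)$ are exchangeable.

Let $J_i$ be the divergence of $(K,Y_1,\dots,Y_i,X_{i+1},\dots,X_n)$ from $\mathrm{Law}(K)\otimes\sigma^n$. Each $J_i$ is finite, $J_0=0$, and $J_n$ is the quantity to be bounded.

Put $U_i=(K,Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_n)$. Exchanging position $i$ with any position $j>n$ leaves $U_i$ unchanged. Hence
$$\mathbb P(B_i=1\mid U_i)=\frac{\mathbb E\big[B_i+\sum_{j>n}B_j\mid U_i\big]}{N-n+1}\le\beta .$$

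Given $U_i$, let $f$ be the density of $X_i$, and put $h(x)=f(x)\,\mathbb P(B_i=1\mid X_i=x,U_i)$. Then $Y_i$ has conditional density $T_\rho(f-h+\mathbb Eh)$. By the chain rule, $J_i-J_{i-1}$ is the average over $U_i$ of
$$\mathbb E\psi\big(T_\rho(f-h+\mathbb Eh)\big)-\mathbb E\psi(f).$$
Apply Lemma B.5 and sum over $i$. ∎

**Proof of Theorem 4.4.** Put $\eta=1/\log N$ and $\rho^2=1-2/c^2+2\eta$. For large $N$, this is at most $1-1/c^2$. In the rescaled cube, $r^2=2d(1-\eta)$. Hoeffding's inequality gives two facts.

- A uniform vertex is at distance less than $r$ from a fixed vertex with probability at most $e^{-\eta^2d/2}\le e^{-(\log N)^2/2}$. Consequently, every open ball of radius $r/2$ contains at most this fraction of the vertices.
- If $\tilde y$ is a $T_\rho$-noisy copy of a vertex $x$, then, except with probability $e^{-\Omega(\log^2N)}$,
$$\|\rho\tilde y-x\|^2\le d(1-\rho^2+\eta)\le r^2/c^2 .$$

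*The hard distribution for part (1).* Draw a codebook of $N^4$ independent uniform vertices, and let $\mathcal D_{\mathcal X}$ choose a uniformly random codeword. Call the codebook *good* if its pairwise distances are at least $r$. This has probability $1-o(1)$, and a good codebook gives an $r$-separated distribution.

Let $m$ be the largest expected loss over good codebooks. We may assume $m\le N/50$, since otherwise the claim follows from $L\le N$.

The $N$ sampled codeword indices are distinct with probability $1-o(1)$. Condition on this event. Averaged over the codebook, the samples are then i.i.d. uniform vertices, and the unused codewords are independent of the release. By the first fact and a union bound, with probability $1-o(1)$ no unused codeword is at distance less than $r/2$ from a released point.

*The attack.* The attacker knows the codebook and proceeds as follows.

1. List the codewords at distance less than $r/2$ from some released point. If there are more than $N$, output the empty list.
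2. Pad the list to length $N$ with fresh uniform vertices, and shuffle it.
3. Keep the first $\lfloor3N/4\rfloor$ points, apply $T_\rho$ noise, and multiply them by $\rho$.

With probability $1-o(1)$, the first step recovers exactly the samples that were not lost. By Markov's inequality, at most $10m\le N/5$ samples are lost with probability at least $9/10-o(1)$. On these events, the second fact shows that the output is $r/c$-faithful, except with probability $o(1)$.

*The information bound.* Let $D$ be the set of lost indices if its size is at most $10m$, and let $D$ be empty otherwise. On the preceding events, the attack coincides, up to the factor $\rho$, with the experiment of Lemma B.6 for $\beta=40m/N$. By robustness, the scaled output of that experiment is accepted with probability at least
$$\tfrac9{10}-\tfrac14-o(1)\ge\tfrac12 .$$

Under $\mathrm{Law}(K)\otimes\sigma^n$, the output is independent of the key, so it is accepted with probability at most $\omega$. The data processing inequality and Lemma B.6 give
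$$\frac L8\le\frac L2-\log2\le C_cN\Big(\frac{40m}N\Big)^{2/(1+\rho^2)}.$$
Since $(1+\rho^2)/2=1-1/c^2+\eta$ and $(L/N)^\eta\ge e^{-1}$, this rearranges to $m\ge a_cN^{1/c^2}L^{1-1/c^2}$.

*Part (2).* The samples are already i.i.d. uniform vertices. Rounding each released coordinate recovers the retained samples exactly, and this replaces the first step of the attack. The rest of the argument applies with withheld samples in place of lost ones. ∎
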